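\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\wdom}{\mathcal{W}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vw}{{\boldsymbol{w}}}
\newcommand{\ea}{\bar{a}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Local minimizers of the sampled mean field loss achieve optimal Barron approximation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper recently proposed to train the weight distribution of a shallow network by minimizing the expected error of $m$ sampled neurons, with outer weights averaged over auxiliary networks of width $M$. The resulting error bound for local minimizers contains perturbation terms and a residual that are not controlled in general.

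We remove these terms. For explicit outer weights and $M \gtrsim \sqrt{m}\log m$, every local minimizer of the same loss is globally optimal up to an error that is exponentially small in $M/\sqrt m$. It satisfies Barron's bound with the sharp constant one. For unregularized least squares weights this bound is false, whatever the choice of $M$. After refitting the outer layer, networks drawn from any local minimizer attain the optimal rate $n^{-\frac12-\frac{2k+1}{2d}}$ for $\relu^k$ activations. We also prove these results, with an explicit discretization error, for distributions of finitely many particles.
\end{abstract}

\section{Introduction}

A probability distribution $\pi$ on a weight domain $\wdom$ and a function $a\colon\wdom\to\real$ determine a random shallow network of any width $n$. We study its mean squared error
\begin{equation}\label{eq:error}
  \err_n(\pi,a) := \E_{\vw\sim\pi^n}\norm{\frac1n\sum_{i=1}^n a(w_i)\sigma(w_i)-f}^2 .
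\end{equation}
The target $f$ and the neurons $\sigma(w)$ belong to a Hilbert space $\hs$, and the neurons are normalized by $\norm{\sigma(w)}=1$. The question is whether local optimization of $\pi$ finds distributions that are as good as the ones constructed in approximation theory.

\subsection{Approximation Theory}

If $f=\int\sigma\,d\phi$, one may sample from the normalized variation of $\phi$. Maurey's argument \cite{Pisier,Barron} then gives $\err_n\le |f|_B^2/n$, where $|f|_B$ is the Barron norm. For $\relu^k$ networks in dimension $d$, the squared error can be reduced to order $n^{-1-(2k+1)/d}$, and this exponent is optimal \cite{SX24}. Both constructions start from the measure $\phi$, which is unknown in practice.

\subsection{Sampled Mean Field Loss}

Welper \cite{Welper} dispenses with $\phi$. Let $\va\colon\wdom^M\to\real^M$ be a rule that assigns outer weights to $M$ neurons and commutes with permutations. Define
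\begin{equation}\label{eq:loss}
  \ea_\pi(w):=\E_{w_2,\dots,w_M\sim\pi}\,\va_1(w,w_2,\dots,w_M),
  \qquad
  \ell(\pi):=\err_m(\pi,\ea_\pi).
\end{equation}
The main result \cite[Theorem 3.5]{Welper} states that local minimizers of $\ell$ satisfy
\begin{equation}\label{eq:old}
  \err_n(\pi,\ea_\pi)\le\frac4n\left[|f|_{B(|\delta|,\epsilon)}^2+\pi(|\delta|)\right]+2\epsilon^2 .
\end{equation}
Here $\epsilon$ is the bias of the random network, $\delta$ collects two perturbation terms, and $|f|_{B(|\delta|,\epsilon)}$ is a perturbed Barron norm. All three depend on the local minimizer. For least squares weights, \cite{Welper} expects that $\delta$ is of order $mM^{-1/2}$, and gives a conditional argument for this.

\subsection{New Contributions}

We keep the loss \eqref{eq:loss} and choose $\va$ within the class admitted in \cite{Welper}. It is either ridge regression or a weighted sweep of coordinate descent. Each rule has an explicit accuracy $\eta$ that depends only on $m$ and $M$. The best one has $\eta=8m^2e^{-M/\sqrt m}$. If $\eta\le1$, then \emph{every} local minimizer $\pi$ has the following properties.

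\begin{enumerate}
\item Lemma \ref{lem:equi}: The outer weights are equidistributed, i.e.\ $|\ea_\pi|$ is constant up to $\eta\norm f$, $\pi$-almost surely.

\item Theorem \ref{th:main}: The loss is within $\eta^2\norm f^2/m$ of the infimum of $\err_m$ over all distributions and all outer weight functions. For all $n$,
\[
  \err_n(\pi,\ea_\pi)\le\frac{|f|_B^2}{\min\{n,m\}} .
\]
There are no assumptions on the activation or on the local minimizer.

\item Theorem \ref{th:refit}, Corollary \ref{cor:relu}: For large enough $m$, refitted $\relu^k$ networks drawn from $\pi$ have squared error $O(n^{-1-(2k+1)/d})$ and bounded outer weights. Independent samples suffice if $d>2k+1$. Volume sampling of half the neurons works in all dimensions.

\item Theorem \ref{th:particles}: Local minimizers among distributions of $N\ge10m$ particles have an additional loss of at most $16|f|_B^2/N$.
\end{enumerate}

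The choice of $\va$ is essential. Lemma \ref{lem:ls} shows that least squares weights have local minimizers that miss the Barron rate, for every $M\ge2$.

\subsection{Literature Review}

\paragraph{Approximation}
Rates beyond $n^{-1/2}$ were obtained by stratified sampling in \cite{Makovoz,KB}. The sharp $\relu^k$ exponent is due to Siegel and Xu \cite{SX24}, who also showed that the orthogonal greedy algorithm attains it \cite{SX22}. On a smaller Sobolev class, uniformly random inner weights attain it up to a logarithm \cite{LMX}. Thus the exponent in Corollary \ref{cor:relu} is known. The new statement is that all local minimizers of \eqref{eq:loss} deliver it.

\paragraph{Mean Field Limits and Optimal Design}
The classical mean field loss \cite{CB,MMN} does not contain the sampling variance. If the outer weights are eliminated by ridge regression at infinite width, one obtains a convex functional of $\pi$, equivalent to a squared total variation penalty \cite{TS,WMC}. Our comparison functional $J$ is of this type. It is also a Bayesian $c$-optimal design criterion, and its duality theory goes back to \cite{Elfving,Chaloner}. Exchanging single points is a standard method in that field \cite{Fedorov,MSTX}. Equidistributed amplitudes guide the adaptive random features of \cite{Kammonen}. These works do not treat the finite $M$ loss \eqref{eq:loss}. Our geometric sweep uses a random Neumann series, as in \cite{ABH}, and the faster variant uses classical Chebyshev acceleration.

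\paragraph{Quadrature}
Refitting sampled neurons is a kernel quadrature problem \cite{Bach,CSDR}. For this step we borrow sample splitting from control functionals \cite{OGC}, leave-one-out arguments as in \cite{LPSZ}, and volume sampling \cite{DRVW,DW,BBC}.

\subsection{Notations}

The space $\hs$ is real and separable, and $\sigma$ is measurable. The error \eqref{eq:error} only involves products $a\sigma$, so normalizing the nonzero neurons is no restriction. Throughout, $m\ge2$ and $\theta:=1-1/m$. We write
\[
  P_w:=\ip{\cdot,\sigma(w)}\sigma(w),\qquad
  T_\pi:=\int P_w\,d\pi(w),\qquad
  S_\pi a:=\int a\sigma\,d\pi ,
\]
so that $0\le T_\pi=S_\pi S_\pi^*\le I$. The norm of $L^2(\pi)$ is $\norm\cdot_\pi$, and $f_{\va,\vw}:=\frac1n\sum_{i=1}^n a_i\sigma(w_i)$ for $\va\in\real^n$, $\vw\in\wdom^n$.

For a function $g$ of $\pi$, let $\partial_wg(\pi)$ be the right derivative of $t\mapsto g((1-t)\pi+t\delta_w)$ at $t=0$. We call $\pi$ \emph{stationary} if $\partial_w\ell(\pi)\ge0$ for all $w\in\wdom$. Local minimizers, in the weak or the total variation topology, are stationary. This is the only property of them that we use.

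\section{Continuum Limit and Approximation}

\subsection{Barron Norms}

Set
\[
  |f|_B:=\inf\Big\{|\phi|(\wdom):f=\int\sigma\,d\phi\Big\},
  \qquad
  |f|_m^2:=\inf_{h\in\hs}\Big\{\theta|h|_B^2+m\norm{f-\theta h}^2\Big\},
\]
with $\phi$ ranging over finite signed measures and $\inf\emptyset=\infty$. The first quantity is the Barron norm of \cite{Welper}. The second is a $K$-functional, finite for every $f\in\hs$. The choice $h=f$ and $\norm f\le|f|_B$ give $|f|_m\le|f|_B$.

The perturbed norm in \eqref{eq:old} is a supremum rather than an infimum. Namely, $|f|_{B(\delta,\epsilon)}^2$ is the supremum of all $\lambda$ for which some pair $(\pi,a)$ has $|\lambda-a^2|\le\delta$ almost surely and $\norm{S_\pi a-f}\le\epsilon$. Suppose that $f=\int\sigma\,d\phi$, that $\epsilon>0$, and that there are $w\ne w'$ with $\norm{\sigma(w)-\sigma(w')}$ arbitrarily small, as for ReLU networks. Then this norm is infinite. Indeed, for any $t>0$ choose $w\neq w'$ with $t\norm{\sigma(w)-\sigma(w')}\le\epsilon$ and put $\phi'=\phi+t(\delta_w-\delta_{w'})$. The pair $\pi=|\phi'|/|\phi'|(\wdom)$, $a=d\phi'/d\pi$ is admissible, with constant $|a|\ge2t-|\phi|(\wdom)$. We therefore need a bound that does not pass through this norm.

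\subsection{Example}

The principal rule in \cite{Welper} is the minimal norm least squares fit of $f$ by $f_{\va,\vw}$. No estimate of the perturbation terms can give the Barron rate for this rule in general. The proof is in Appendix \ref{app:ls}.

\begin{lemma}\label{lem:ls}
Let $\va$ be the least squares rule and $m,M\ge2$. There are a finite family of neurons, a target with $|f|_B\le1$ and a local minimizer $\pi$ of $\ell$ such that
\[
  \ell(\pi)\ge\max\left\{\min\Big\{1,\frac M{9m}\Big\},\frac1{8M}\right\}\ge\frac1{9\sqrt m}.
\]
\end{lemma}

For $M\ge9m$, the target in this example is a single neuron and the locally optimal network is zero. The reason is that least squares gives a rare neuron an outer weight of order $M$. The variance caused by this weight outweighs the reduction of the bias.

\section{Main Results}

We first identify the best outer weight function for a given $\pi$. We then approximate it by rules of finite width, and finally refit the outer layer.

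\subsection{Optimal Outer Weights}

For bounded operators $U\ge0$, let $G(U):=(m^{-1}I+\theta U)^{-1}$, so that $\norm{G(U)}\le m$. Define
\[
  r_\pi:=G(T_\pi)f,\qquad
  a_\pi^*(w):=\ip{\sigma(w),r_\pi},\qquad
  F(\pi):=\ip{f,r_\pi},\qquad
  \lambda_\pi:=\sup_{w\in\wdom}|a^*_\pi(w)| .
\]
The following facts are variants of those in \cite{Chaloner,WMC}. We prove them in Appendix \ref{app:optimal}.

\begin{lemma}\label{lem:optimal}
Let $J(\pi):=(F(\pi)-\norm f^2)/(m-1)$. For all $\pi$ and $a\in L^2(\pi)$,
\begin{align}
  \err_m(\pi,a)&=J(\pi)+\theta\norm{S_\pi(a-a_\pi^*)}^2+\tfrac1m\norm{a-a^*_\pi}_\pi^2,\label{eq:split}\\
  m\,\partial_wJ(\pi)&=\norm{a_\pi^*}_\pi^2-a_\pi^*(w)^2,\label{eq:dJ}\\
  \norm{a_\pi^*}_\pi^2\le F(\pi)&\le|f|_m^2+\theta\big(\lambda_\pi^2-\norm{a_\pi^*}_\pi^2\big).\label{eq:gap}
\end{align}
Moreover,
\begin{equation}\label{eq:lstar}
  \ell^*:=\inf_{\pi,a}\err_m(\pi,a)=\frac{|f|_m^2-\norm f^2}{m-1}\le\frac{|f|_B^2-\norm f^2}{m}.
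\end{equation}
In particular, $\norm f\le|f|_m$.
\end{lemma}

\subsection{Averaged Outer Weights}

\paragraph{Construction of Outer Weights: Ridge Regression}
The simplest modification of least squares is to add weight decay:
\[
  \va(\vw):=\frac1\theta\operatorname*{arg\,min}_{\va\in\real^M}
  \Big\{\norm{f_{\va,\vw}-f}^2+\frac1{(m-1)M}\sum_{i=1}^Ma_i^2\Big\}.
\]

\paragraph{Construction of Outer Weights: Sweeps}
Fix numbers $c_0,\dots,c_{M-1}$. Visit the neurons once, starting from $g_0=f$, and compute
\[
  b_j=\ip{g_{j-1},\sigma(w_j)},\qquad g_j=g_{j-1}-b_j\sigma(w_j),\qquad j=1,\dots,M .
\]
The neuron in position $j$ receives the outer weight $Mc_{j-1}b_j$. Let $\va$ be the average of these weights over all orders of the neurons. This rule commutes with permutations. The position of a given neuron is uniform, and $\E g_j=(I-T_\pi)^jf$ for independent samples from $\pi$. Hence
\begin{equation}\label{eq:poly}
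  \ea_\pi(w)=\ip{\sigma(w),p(T_\pi)f},\qquad p(x):=\sum_{j=0}^{M-1}c_j(1-x)^j .
\end{equation}
Every polynomial of degree less than $M$ arises in this way. We use two of them.
\begin{itemize}
\item The \emph{geometric sweep} has $c_j=\theta^j$. This is the probability of reaching step $j+1$ if the remaining neurons are dropped with probability $1/m$ after each step. A single pass yields an unbiased estimate $\sum_jc_j\ip{\sigma(w),g_j}$ of $\ea_\pi(w)$, bounded by $m\norm f$.
\item The \emph{Chebyshev sweep} has
\[
  p(x)=\frac{1-C_M(1-2x)/C_M\big(\frac{m+1}{m-1}\big)}{m^{-1}+\theta x},
\]
where $C_M$ is the Chebyshev polynomial. The numerator vanishes at the zero of the denominator, so $p$ is a polynomial. This rule needs a smaller $M$, but its $c_j$ are large, and we make no claim on the variance of a single pass.
\end{itemize}

All three rules use only inner products among $f$ and the $M$ neurons. If $\wdom$ is compact and $\sigma$ is continuous, their losses are weakly continuous, so minimizers exist.

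\paragraph{Perturbation Terms}
Let $\xi_\pi:=\ea_\pi-a_\pi^*$. We say that a bounded measurable rule has \emph{accuracy} $\eta$ if there are $\epsilon_0,\epsilon_1$ such that, for all $\pi$ and all $v,w\in\wdom$,
\begin{equation}\label{eq:accuracy}
  |\xi_\pi(v)|\le\epsilon_0\norm f,\qquad
  |\partial_w\xi_\pi(v)|\le\epsilon_1\norm f,\qquad
  \mu:=m\epsilon_0(\epsilon_0+\epsilon_1)\le\frac{\eta^2}{25}.
\end{equation}
The next lemma, proven in Appendix \ref{app:accuracy}, verifies this for arbitrary $\sigma$ and $f$.

\begin{lemma}\label{lem:accuracy}
Let $M\ge\sqrt m$. With an absolute constant $C$, the three rules have the following accuracies.
\begin{center}
\begin{tabular}{lll}
rule & accuracy $\eta$ & $\eta\le1$ holds if\\\hline
ridge regression & $Cm^4/M$ & $M\ge Cm^4$\\
geometric sweep & $8m^{5/2}e^{-M/(2m)}$ & $M\ge5m\ln(3m)$\\
Chebyshev sweep & $8m^2e^{-M/\sqrt m}$ & $M\ge2\sqrt m\ln(3m)$
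\end{tabular}
\end{center}
\end{lemma}

\paragraph{Equidistribution}
The perturbations in \cite[Lemma 3.4]{Welper} are now replaced by an explicit bound. The proof is in Appendix \ref{app:equi}.

\begin{lemma}\label{lem:equi}
Let $\va$ have accuracy $\eta\le1$ and let $\pi$ be stationary. Then $\lambda_\pi^2\le5|f|_m^2$ and
\[
  \big|\,|\ea_\pi(w)|-\lambda_\pi\big|\le\eta\norm f\qquad\pi\text{-almost surely.}
\]
\end{lemma}

Note that $\lambda_\pi$ is a supremum over all of $\wdom$. The lemma thus also controls neurons that $\pi$ never samples, which is what allows us to bound the bias.

\paragraph{Approximation}
Our main theorem is proven in Appendix \ref{app:main}.

\begin{theorem}\label{th:main}
Let $\va$ have accuracy $\eta\le1$, for example by Lemma \ref{lem:accuracy}. Let $\pi$ be a local minimizer, or any stationary point, of the loss \eqref{eq:loss}. Then for every $f\in\hs$
\begin{equation}\label{eq:global}
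  \ell^*\le\ell(\pi)\le\ell^*+\frac{\eta^2}m\norm f^2 .
\end{equation}
If $|f|_B<\infty$, then for all $n\in\mathbb N$
\begin{equation}\label{eq:barron}
  \E_{\vw\sim\pi^n}\norm{\frac1n\sum_{i=1}^n\ea_\pi(w_i)\sigma(w_i)-f}^2
  \le\frac{|f|_B^2-(1-\eta^2)\norm f^2}{\min\{n,m\}} .
\end{equation}
\end{theorem}

\paragraph{Sharpness}
The constant in \eqref{eq:barron} and the saturation at $n=m$ are necessary. Among sweeps, the requirement $M\gtrsim\sqrt m\log m$ is optimal up to the logarithm. See Appendix \ref{app:sharp} for the proof.

\begin{lemma}\label{lem:sharp}
Each of the following occurs for some finite family of neurons and some target.
\begin{enumerate}
\item $|f|_B=1$ and $\ell^*=(1-o(1))/m$ as $m\to\infty$.
\item $|f|_B\le2$, and every rule of accuracy $\eta\le1$ has a strict local minimizer on whose support all networks, of any width, have squared error at least $1/(2m)$.
\item For any given $m$, $M$ and $c_0,\dots,c_{M-1}$: $|f|_B=1$, and the sweep has a stationary point with $\ell(\pi)\ge1/(16M^2)$.
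\end{enumerate}
\end{lemma}

\subsection{Refitted Outer Weights}

If each outer weight depends only on its own neuron, the variance in \eqref{eq:error} is proportional to $1/n$. For faster rates, we keep $\pi$ and fit the outer layer after sampling:
\begin{equation}\label{eq:refit}
  L_\gamma(\vw):=\min_{\va\in\real^n}\Big\{\norm{f_{\va,\vw}-f}^2+\frac\gamma n\sum_{i=1}^na_i^2\Big\}.
\end{equation}
The gain is measured by the Kolmogorov widths of the neurons,
\[
  d_j:=\inf_{\dim V\le j}\ \sup_{w\in\wdom}\operatorname{dist}(\sigma(w),V).
\]
Let $\Gamma(\vw):=[\ip{\sigma(w_i),\sigma(w_j)}]_{ij}$ be the Gram matrix. The proof of the following result is in Appendix \ref{app:refit}.

\begin{theorem}\label{th:refit}
Let $\va$ have accuracy $\eta\le1$, let $\pi$ be stationary, and let $n\ge2$, $\gamma>0$. Draw $\vw\in\wdom^n$ in one of the following ways.
\begin{enumerate}
\item[(i)] Assume $\gamma\ge n^{-2}\sum_{j=0}^{n-1}d_j^2$. Draw all weights independently from $\pi$.
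\item[(ii)] Assume $\gamma\ge d_{\lfloor n/4\rfloor}^2/n$. Draw the first $\lfloor n/2\rfloor$ weights $\vw'$ with density proportional to $\det(n\gamma I+\Gamma(\vw'))$ with respect to $\pi^{\lfloor n/2\rfloor}$, and the others independently from $\pi$.
\end{enumerate}
Then
\[
  \E\,L_\gamma(\vw)\le\Big(180\gamma+\frac3m\Big)|f|_m^2 .
\]
\end{theorem}

For every compact family of neurons, (i) allows $\gamma=o(1/n)$.

To obtain explicit rates, let $d\ge2$, $k\ge0$, and let $\hs$ be $L^2$ of the unit ball in $\real^d$. Let $\sigma(v,b)$ be the normalization of $\relu^k(v^Tx+b)$, with $|v|=1$ and $0\le b\le2$. Negative biases are redundant, because $\relu^k(t)=t^k-(-1)^k\relu^k(-t)$ almost everywhere and the neurons with $b\ge1$ span the polynomials of degree at most $k$. The normalization factors are bounded above and below. Hence $|\cdot|_B$ is equivalent to the usual $\relu^k$ variation norm.

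We use two results of \cite{SX24}. First, $d_j\lesssim j^{-(2k+1)/(2d)}$. Second, networks of width $n$ with uniformly bounded $\frac1n\sum_i|a_i|$ cannot approximate the unit ball of the variation norm at a rate $n^{-\alpha}$ with $\alpha>\frac12+\frac{2k+1}{2d}$.

\begin{corollary}\label{cor:relu}
In this setting, let $m\ge n^{1+(2k+1)/d}$, let $\va$ have accuracy $\eta\le1$ and let $\pi$ be any stationary point. Draw $\vw$ by (ii), or by (i) if $d>2k+1$, with $\gamma=C_0n^{-1-(2k+1)/d}$ and sufficiently large $C_0=C_0(d,k)\ge1$. Then the minimizer $\hat\va$ of \eqref{eq:refit} satisfies
\[
  \E\norm{f_{\hat\va,\vw}-f}^2\le183\,C_0\,n^{-1-\frac{2k+1}d}|f|_B^2,
  \qquad
  \E\,\frac1n\sum_{i=1}^n\hat a_i^2\le183\,|f|_B^2 .
\]
\end{corollary}

\begin{proof}
The bound on $d_j$ shows that $\gamma$ is admissible in Theorem \ref{th:refit}. Since $1/m\le\gamma$, we obtain $\E L_\gamma\le183\gamma|f|_B^2$. This bounds both terms in \eqref{eq:refit}.
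\end{proof}

By the second cited result, the exponent is optimal. For ReLU networks with $d\ge4$, independent samples thus have error $n^{-\frac12-\frac3{2d}}$, in place of the $n^{-\frac12}$ in \eqref{eq:old}. With the Chebyshev sweep and the smallest admissible $m$, auxiliary width $M\sim n^{\frac12+\frac3{2d}}\log n=o(n)$ suffices.

\section{Particle Approximation}

In computations, $\pi=\frac1N\sum_{i=1}^N\delta_{w_i}$ consists of finitely many particles. Its masses cannot be varied continuously, so we replace stationarity by optimality under the exchange of one particle. Define
\[
  D(\pi):=N\sup_{1\le i\le N,\ w\in\wdom}\Big[\ell(\pi)-\ell\Big(\pi+\frac{\delta_w-\delta_{w_i}}N\Big)\Big]\ge0 .
\]
Thus $D(\pi)=0$ if no single exchange reduces the loss. The following theorem is proven in Appendix \ref{app:main}.

\begin{theorem}\label{th:particles}
Let $\va$ have accuracy $\eta\le1$ and let $N\ge10m$. Every distribution $\pi$ of $N$ particles satisfies
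\begin{equation}\label{eq:particles}
  \ell(\pi)\le\ell^*_N+3D(\pi),\qquad
  \ell^*_N:=\ell^*+\frac{\eta^2}m\norm f^2+\frac{16}N|f|_m^2 .
\end{equation}
If $D(\pi)=0$, then Theorem \ref{th:refit} and Corollary \ref{cor:relu} hold for $\pi$, and for all particles
\[
  \big|\,|\ea_\pi(w_i)|-\lambda_\pi\big|\le\frac{2m}N\lambda_\pi+\eta\norm f .
\]
\end{theorem}

Since \eqref{eq:particles} holds for all configurations, it implies a convergence rate.

\begin{corollary}\label{cor:exchange}
Under the same assumptions, start from arbitrary particles $\pi_0$. In step $t$, perform an exchange that reduces the loss by at least $D(\pi_t)/(2N)$. Then
\[
  \ell(\pi_t)\le\ell_N^*+2e^{-t/(6N)}\norm f^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:particles}, each step contracts the positive part of $\ell-\ell^*_N$ by the factor $1-1/(6N)$. Equation \eqref{eq:split} gives $J\le\err_m(\pi,0)=\norm f^2$, and hence $\ell(\pi_0)\le(1+\epsilon_0^2)\norm f^2\le2\norm f^2$.
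\end{proof}

With $N=10m$, the Barron rate is reached after $O(m\log m)$ exchanges. As in greedy training, each exchange requires a global search for one neuron.

\section{Conclusion}

Whether the sampled mean field loss has poor local minimizers depends on the outer weights. Least squares admits them for every auxiliary width. With sufficiently wide ridge regression or sweeps, all local minimizers are nearly global and satisfy Barron's bound with the sharp constant. After refitting, they yield the optimal $\relu^k$ rates.

Our results concern variations that can move mass to arbitrary weights. They do not cover all stationary points of Wasserstein gradient flow. We also leave open whether the logarithm in $M\gtrsim\sqrt m\log m$ is necessary, and we have not optimized the power of $m$ for ridge regression.

\appendix

\section{Auxiliary Results}

We omit the subscript $\pi$ on $S,T,r,a^*,\xi,\lambda$ when it is clear, and write $A:=\norm{a^*}_\pi$. Independence of the samples gives
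\begin{equation}\label{eq:bv}
  \err_n(\pi,a)=\norm{Sa-f}^2+\frac1n\big(\norm a_\pi^2-\norm{Sa}^2\big),
\end{equation}
and both terms are nonnegative.

\subsection{Proof of Lemma \ref{lem:optimal}: Optimal Outer Weights}\label{app:optimal}

By \eqref{eq:bv},
\[
  \err_m(\pi,a)=\theta\norm{Sa}^2+\tfrac1m\norm a_\pi^2-2\ip{Sa,f}+\norm f^2 .
\]
Since $f=r/m+\theta Tr$, the function $a^*=S^*r$ solves the normal equation $a/m+\theta S^*Sa=S^*f$. The minimal value is
\[
  \norm f^2-\ip{Tr,f}=\norm f^2-\theta^{-1}\big(\norm f^2-F/m\big)=J .
\]
This proves \eqref{eq:split}. Next, $\partial_wG(T)=-\theta G(T)(P_w-T)G(T)$ and $\ip{r,Tr}=A^2$ give $\partial_wF=\theta(A^2-a^*(w)^2)$, which is \eqref{eq:dJ}.

Pairing $f=r/m+\theta Tr$ with $r$ yields
\begin{equation}\label{eq:F}
  F=\tfrac1m\norm r^2+\theta A^2 .
\end{equation}
As $A^2\le\norm r^2$, we get $A^2\le F$. For $|h|_B<\infty$ we have $|\ip{h,r}|\le|h|_B\lambda$, and therefore
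\[
  2F=2\theta\ip{h,r}+2\ip{f-\theta h,r}
  \le\theta|h|_B^2+\theta\lambda^2+m\norm{f-\theta h}^2+\tfrac1m\norm r^2 .
\]
Minimize over $h$ and subtract \eqref{eq:F} to obtain \eqref{eq:gap}.

Finally, expanding the square shows that
\[
  (m-1)\err_m(\pi,a)+\norm f^2=\theta\norm a_\pi^2+m\norm{f-\theta Sa}^2 .
\]
The infimum of $\norm a_\pi$ over all pairs with $S_\pi a=h$ is $|h|_B$. Indeed, $|h|_B\le\int|a|\,d\pi\le\norm a_\pi$. Conversely, a representation $\phi\neq0$ of $h$ gives the pair $\pi=|\phi|/|\phi|(\wdom)$, $a=d\phi/d\pi$ with $\norm a_\pi=|\phi|(\wdom)$. This proves the identity in \eqref{eq:lstar}. The inequality follows by taking $h=f$ in the definition of $|f|_m$. \qed

\subsection{Proof of Lemma \ref{lem:accuracy}: Perturbations}\label{app:accuracy}

\paragraph{Sweeps}
Let $z(x):=1-(m^{-1}+\theta x)p(x)$ and $\zeta:=\max_{[0,1]}|z|$. By \eqref{eq:poly},
\[
  \xi_\pi(v)=-\ip{\sigma(v),z(T)G(T)f},
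\]
so we can take $\epsilon_0=m\zeta$.

For unit vectors $y,y'$, the function $t\mapsto\ip{y,z((1-t)T+tP_w)y'}$ is a polynomial of degree at most $M$. It is bounded by $\zeta$ on $[0,1]$, because the operator inside $z$ has its spectrum in $[0,1]$. Markov's inequality for polynomials bounds its derivative by $2M^2\zeta$. Hence $\norm{\partial_wz(T)}\le2M^2\zeta$. Since $\norm{P_w-T}\le1$, we also have $\norm{\partial_wG(T)}\le m^2$. Thus we can take $\epsilon_1=m(m+2M^2)\zeta$. For $M^2\ge m$ this gives $\mu\le4m^3M^2\zeta^2$, so the accuracy is $10m^{3/2}M\zeta$.

For the geometric sweep, $z(x)=\theta^M(1-x)^M$ and $\zeta\le e^{-t}$ with $t=M/m$. The claim follows from $10m^{5/2}te^{-t}\le8m^{5/2}e^{-t/2}$.

For the Chebyshev sweep,
\[
  \frac1\zeta=C_M\Big(\frac{m+1}{m-1}\Big)\ge\frac12\Big(\frac{\sqrt m+1}{\sqrt m-1}\Big)^M\ge\frac12e^{2t},\qquad t=\frac M{\sqrt m}.
\]
The claim follows from $20m^2te^{-2t}\le8m^2e^{-t}$.

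\paragraph{Ridge Regression}
The normal equations give $\va_1(\vw)=\ip{\sigma(w_1),G(\frac1M\sum_iP_{w_i})f}$. On nonnegative operators, the $j$-th derivative of $G$ has norm at most $j!\,m^{j+1}$. Fix $v$, draw $w_2,\dots,w_M\sim\pi$ and set
\[
  U_0:=\frac1M\Big(P_v+\sum_{i=3}^MP_{w_i}\Big),\qquad U_1:=U_0+\frac1MP_{w_2}.
\]
For $U\in\{U_0,U_1\}$ we have $\norm{\E U-T}\le2/M$. By independence, the variance of $U$ in the Hilbert--Schmidt norm is at most $1/M$, so $\E\norm{U-T}^2\le6/M$. Taylor expansion of $G$ and $G'$ at $T$, with second order remainder, yields
\[
  \norm{\E G(U_1)-G(T)}\le Cm^3/M,\qquad
  \norm{\E G'(U_0)-G'(T)}\le Cm^4/M .
\]
The first bound gives $\epsilon_0=Cm^3/M$. Differentiating the product measure in \eqref{eq:loss} and expanding at $U_0$, which is independent of $w_2$, we find
\begin{align*}
  \partial_w\ea_\pi(v)
  &=(M-1)\ip{\sigma(v),\E\big[G(U_0+P_w/M)-G(U_1)\big]f}\\
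  &=\frac{M-1}M\ip{\sigma(v),\E\,G'(U_0)[P_w-T]\,f}+O(m^3/M)\norm f .
\end{align*}
On the other hand, $\partial_wa^*_\pi(v)=\ip{\sigma(v),G'(T)[P_w-T]f}$. Hence we can take $\epsilon_1=Cm^4/M$, and $\mu\le Cm^8/M^2$. \qed

\section{Proof of Main Results: Averaged Outer Weights}

\subsection{First Order Optimality Criteria}

By \eqref{eq:split}, $\ell=J+R$ with $R:=\theta\norm{S\xi}^2+\frac1m\norm\xi_\pi^2$. The product rule gives
\[
  \partial_w(S\xi)=S\partial_w\xi+\xi(w)\sigma(w)-S\xi,
  \qquad
  \partial_w\norm\xi_\pi^2=2\int\xi\,\partial_w\xi\,d\pi+\xi(w)^2-\norm\xi_\pi^2 .
\]
With \eqref{eq:accuracy}, it follows that for all $\pi$ and $w$
\begin{equation}\label{eq:R}
  0\le mR\le\mu\norm f^2,\qquad m|\partial_wR|\le4\mu\norm f^2 .
\end{equation}

By \eqref{eq:loss} and \eqref{eq:bv}, $\ell(\pi)$ is the integral of a bounded function against $\pi^{2M}$, and $J$ is a smooth function of $T_\pi$. For both of them, and hence for $R$, the derivative in direction $\delta_w-\delta_v$ is therefore $\partial_w-\partial_v$. For the same reason, $\int\partial_v\ell\,d\pi(v)=0$.

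We treat two cases together:
\begin{enumerate}
\item[(S)] $\pi$ is stationary. Set $\rho:=0$ and $D:=0$.
\item[(P)] $\pi$ consists of $N\ge10m$ particles. Set $\rho:=m/N$ and $D:=D(\pi)$.
\end{enumerate}

\begin{lemma}\label{lem:key}
Let $\eta\le1$ and $\Delta:=8\mu\norm f^2+mD$. In both cases,
\begin{align}
  \lambda^2&\le(1+2\rho)^2\big(a^*(v)^2+\Delta\big)\qquad\text{for $\pi$-almost all }v,\label{eq:key1}\\
  F&\le(1+8\rho)|f|_m^2+2.6\,\theta\Delta.\label{eq:key2}
\end{align}
If $D=0$, then $F\le3|f|_m^2$ and $\lambda^2\le5|f|_m^2$.
\end{lemma}

\begin{proof}
In case (S), the function $v\mapsto\partial_v\ell$ is nonnegative with mean zero, so it vanishes $\pi$-almost surely. For such $v$ and every $w$, \eqref{eq:dJ} and \eqref{eq:R} give
\[
  0\le m(\partial_w\ell-\partial_v\ell)\le a^*(v)^2-a^*(w)^2+8\mu\norm f^2 .
\]
This is \eqref{eq:key1}.

In case (P), fix a particle $v=w_i$ and remove it by setting $U:=T-P_v/N\ge0$. Define
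\[
  \beta:=\theta/N,\qquad
  \tilde a(w):=\ip{\sigma(w),G(U)f},\qquad
  q(w):=\ip{\sigma(w),G(U)\sigma(w)},
\]
and note that $0\le\beta q\le\rho$. The resolvent identity $G(U)f-r=\beta a^*(v)G(U)\sigma(v)$ implies
\begin{equation}\label{eq:resolvent}
  \tilde a(v)=(1+\beta q(v))\,a^*(v),\qquad|\tilde a(w)-a^*(w)|\le\rho|a^*(v)| .
\end{equation}
By the Sherman--Morrison formula,
\[
  \ip{f,G(U+P_w/N)f}=\ip{f,G(U)f}-\frac{\beta\,\tilde a(w)^2}{1+\beta q(w)} .
\]
Now exchange $v$ for $w$. Integrating \eqref{eq:R} along the segment between the two distributions shows that $R$ changes by at most $8\mu\norm f^2/(mN)$. The loss decreases by at most $D/N$. Since $\beta/(m-1)=1/(mN)$, we conclude that
\[
  \frac{\tilde a(w)^2}{1+\beta q(w)}\le\frac{\tilde a(v)^2}{1+\beta q(v)}+\Delta\le(1+\rho)a^*(v)^2+\Delta .
\]
Thus $|\tilde a(w)|\le(1+\rho)(a^*(v)^2+\Delta)^{1/2}$, and \eqref{eq:resolvent} yields \eqref{eq:key1}.

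In both cases, integrating \eqref{eq:key1} gives $\lambda^2\le(1+2\rho)^2(A^2+\Delta)$. We insert this into \eqref{eq:gap} and use $A^2\le F$ and $\rho\le1/10$:
\[
  F\le|f|_m^2+4.4\rho F+1.44\,\theta\Delta .
\]
Since $(1-4.4\rho)^{-1}\le1+8\rho$ and $1.44/0.56\le2.6$, this proves \eqref{eq:key2}.

If $D=0$, then $\Delta\le0.32|f|_m^2$. Hence $F\le(1.8+0.84)|f|_m^2\le3|f|_m^2$ and $\lambda^2\le1.44(F+\Delta)\le5|f|_m^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:equi}: Equidistribution}\label{app:equi}

Let $D=0$, in either case (S) or (P). By \eqref{eq:key1}, for $\pi$-almost all $v$,
\[
  (1-2\rho)\lambda-\sqrt{8\mu}\norm f\le|a^*(v)|\le\lambda .
\]
Moreover, $|\xi(v)|\le\epsilon_0\norm f\le\sqrt{\mu/2}\norm f$. Since $\sqrt{8\mu}+\sqrt{\mu/2}\le\eta$, we obtain
\[
  \big|\,|\ea_\pi(v)|-\lambda\big|\le2\rho\lambda+\eta\norm f .
\]
Together with the bound on $\lambda$ in Lemma \ref{lem:key}, this proves Lemma \ref{lem:equi} and the equidistribution statement in Theorem \ref{th:particles}. \qed

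\subsection{Proof of Theorems \ref{th:main} and \ref{th:particles}: Approximation Error}\label{app:main}

Combine $\ell=J+R$ with \eqref{eq:key2}, \eqref{eq:lstar} and \eqref{eq:R}. Using $\theta/(m-1)=1/m$, we get
\[
  \ell(\pi)\le\ell^*+\frac{8\rho}{m-1}|f|_m^2+\frac{21.8\,\mu}m\norm f^2+2.6\,D .
\]
Since $21.8\mu\le\eta^2$, this is the upper bound in \eqref{eq:global} in case (S). The lower bound holds by the definition of $\ell^*$. In case (P), we have $8\rho/(m-1)\le16/N$, which gives \eqref{eq:particles}.

By \eqref{eq:bv}, $\err_n(\pi,\ea_\pi)\le\max\{1,m/n\}\,\ell(\pi)$. Hence \eqref{eq:barron} follows from \eqref{eq:global} and \eqref{eq:lstar}.

The proof of Theorem \ref{th:refit} below uses stationarity only through the bounds $F\le3|f|_m^2$ and $\lambda^2\le5|f|_m^2$. By Lemma \ref{lem:key}, it therefore also applies in case (P) with $D=0$. \qed

\section{Proof of Main Results: Refitted Outer Weights}\label{app:refit}

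\subsection{Preliminaries}

Let $\tau:=n\gamma$. For a tuple $\vw$ of any length, define
\[
  \Phi(h;\vw):=\min_c\Big\{\Big\|h-\sum_ic_i\sigma(w_i)\Big\|^2+\tau\sum_ic_i^2\Big\},
  \qquad
  s(w;\vw):=\tau+\Phi(\sigma(w);\vw).
\]
Then $L_\gamma(\vw)=\Phi(f;\vw)$ for $\vw\in\wdom^n$. The map $h\mapsto\Phi(h;\vw)$ is a nonnegative quadratic form, bounded by $\norm h^2$. It decreases when neurons are added.

Let $\vw_{\setminus i}$ denote $\vw$ without its $i$-th entry, and abbreviate $s_i:=s(w_i;\vw_{\setminus i})$. This number is a Schur complement, so that
\begin{equation}\label{eq:schur}
  s_i=\frac{\det(\tau I+\Gamma(\vw))}{\det(\tau I+\Gamma(\vw_{\setminus i}))}
  =\frac1{[(\tau I+\Gamma(\vw))^{-1}]_{ii}} .
\end{equation}

\begin{lemma}\label{lem:trace}
For $\vw\in\wdom^K$ and $0\le j\le K/2$, we have $\sum_{i=1}^Ks_i^{-1}\ge K/(2\tau+4d_j^2)$.
\end{lemma}

\begin{proof}
Let $\dim V\le j$ and $\varepsilon:=\sup_w\operatorname{dist}(\sigma(w),V)$. Projecting the neurons onto $V$ and $V^\perp$ splits $\Gamma=\Gamma_1+\Gamma_2$ into positive semidefinite matrices. The first has rank at most $j$, and $\tr\Gamma_2\le K\varepsilon^2$. Choose orthonormal $y_1,\dots,y_{K-j}\in\ker\Gamma_1$. The mean of the numbers $y_l^T\Gamma y_l$ is at most $K\varepsilon^2/(K-j)\le2\varepsilon^2$. By \eqref{eq:schur} and two applications of Jensen's inequality,
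\[
  \sum_is_i^{-1}=\tr(\tau I+\Gamma)^{-1}\ge\sum_{l=1}^{K-j}\frac1{\tau+y_l^T\Gamma y_l}\ge\frac{K/2}{\tau+2\varepsilon^2}.
\]
Taking the infimum of $\varepsilon$ over $V$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:refit}}

Let $\vw'$ consist of the first $n_1=\lfloor n/2\rfloor$ weights. In both sampling schemes, the other $n_2\ge n/2$ weights are independent samples from $\pi$ and independent of $\vw'$. Put $a:=\theta a^*$. Lemma \ref{lem:key} and \eqref{eq:F} give
\[
  \sup|a|^2\le\lambda^2\le5|f|_m^2,\qquad
  \norm{f-Sa}^2=\frac{\norm r^2}{m^2}\le\frac Fm\le\frac3m|f|_m^2 .
\]
Let $g:=\frac1{n_2}\sum_{i>n_1}a(w_i)\sigma(w_i)$. Fixing the last $n_2$ coefficients to be those of $g$ shows that
\[
  \Phi(f;\vw)\le\Phi(f-g;\vw')+\tau\lambda^2/n_2 .
\]
Given $\vw'$, the vector $g$ is a mean of independent terms with expectation $Sa$. Since $\Phi$ is a quadratic form,
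\[
  \E\big[\Phi(f-g;\vw')\mid\vw'\big]\le\norm{f-Sa}^2+\frac{\lambda^2}{n_2}\int\Phi(\sigma(w);\vw')\,d\pi(w).
\]
Altogether,
\begin{equation}\label{eq:reduction}
  \E L_\gamma(\vw)\le\Big(\frac3m+\frac{10}n\,\bar s\Big)|f|_m^2,
  \qquad\bar s:=\E\int s(w;\vw')\,d\pi(w).
\end{equation}
It remains to show $\bar s\le18\tau$. Let $K:=n_1+1$, so that $n/2\le K\le n$.

\paragraph{Independent Sampling}
By exchangeability, $\bar s=\frac1K\E\sum_{i=1}^Ks_i$ for $K$ independent samples. Fix these samples and order them so that $s_1\ge\dots\ge s_K$. If we keep only the first $l$ of them, their values $s_i$ can only increase, so all are at least $s_l$. Lemma \ref{lem:trace} for this shorter tuple gives $s_l\le2\tau+4d_{\lfloor l/2\rfloor}^2$. Summing over $l$ and using the assumption in (i), we find
\[
  \bar s\le2\tau+\frac8K\sum_{j=0}^{n-1}d_j^2\le18\tau .
\]

\paragraph{Volume Sampling}
Let $Z_l:=\int\det(\tau I+\Gamma)\,d\pi^l>0$. By \eqref{eq:schur}, $\bar s=Z_K/Z_{K-1}$. Using \eqref{eq:schur} again, and Lemma \ref{lem:trace} with $j=\lfloor n/4\rfloor$,
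\[
  KZ_{K-1}=\int\det(\tau I+\Gamma)\sum_{i=1}^Ks_i^{-1}\,d\pi^K\ge\frac{KZ_K}{2\tau+4d_j^2}.
\]
The assumption in (ii) now gives $\bar s\le6\tau$.

In both cases, \eqref{eq:reduction} and $\tau=n\gamma$ prove the theorem. \qed

\section{Proofs: Lower Bounds}

In this section, $e_0,e_1,\dots$ are orthonormal vectors.

\subsection{Proof of Lemma \ref{lem:ls}: Least Squares}\label{app:ls}

We give one example for each term of the maximum.

First take $\sigma(1)=e_1$ and $f=\sigma(2)=\cos\alpha\,e_1+\sin\alpha\,e_2$, with $\sin^2\alpha=\min\{1,M/(9m)\}$. Let $t=\pi(\{2\})$. The second neuron occurs among $M$ samples with probability $u=1-(1-t)^M$. If it does, the least squares fit is $\sigma(2)$. Otherwise it is $\cos\alpha\,\sigma(1)$. By symmetry of the rule,
\[
  (1-t)\,\ea_\pi(1)=(1-u)\cos\alpha,\qquad t\,\ea_\pi(2)=u .
\]
For $0<t<1$, formula \eqref{eq:bv} gives
\[
  \ell=(1-u)^2\sin^2\alpha+\frac1m\Big[\frac{u^2}t+\frac{(1-u)^2}{1-t}\cos^2\alpha-\cos^2\alpha-u^2\sin^2\alpha\Big].
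\]
This is a polynomial in $t$. At $t=0$ its value is $\sin^2\alpha$, and its derivative is
\[
  -2M\sin^2\alpha+\frac{M^2-(2M-1)\cos^2\alpha}m\ge-\frac{2M^2}{9m}+\frac{(M-1)^2}m>0 .
\]
Hence $t=0$ is a strict local minimizer with loss $\min\{1,M/(9m)\}$.

Next take the neurons $e_1,\dots,e_K$ with $K=2M$, and $f=\frac1K\sum_ie_i$. Let $u_i$ be the probability that $e_i$ occurs among $M$ samples. Then $S\ea_\pi=\frac1K\sum_iu_ie_i$ and $\sum_iu_i\le M$. For every $\pi$, including a global minimizer,
\[
  \ell(\pi)\ge\frac1{K^2}\sum_i(1-u_i)^2\ge\frac1{8M}.
\]
The last inequality of the lemma holds because the geometric mean of $M/(9m)$ and $1/(8M)$ is $(72m)^{-1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:sharp}: Sharpness}\label{app:sharp}

\paragraph{Part 1}
Take the neurons $e_1,\dots,e_K$, the target $f=\frac1K\sum_ie_i$ and uniform $\pi$. Then $|f|_B=1$, $F=m/(K+m-1)$, and $a^*$ is constant. By \eqref{eq:gap} and \eqref{eq:lstar},
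\[
  \ell^*=J(\pi)=\frac{K-1}{K(K+m-1)} .
\]
Choose $K=\lceil\sqrt m\rceil$.

\paragraph{Part 2}
Let $t^2=1/(2m)$. Take $\sigma(0)=e_0$, $\sigma(\pm)=\sqrt{1-t^2}\,e_2\pm te_1$ and $f=e_0+te_1$. Since $te_1=\frac12(\sigma(+)-\sigma(-))$, we have $|f|_B\le2$. At $\pi=\delta_0$ we find $r=e_0+mte_1$, so $a^*(0)=1$ and $|a^*(\pm)|=1/2$. By \eqref{eq:dJ} and \eqref{eq:R},
\[
  m\,\partial_\pm\ell\ge\tfrac34-\tfrac4{25}\norm f^2>0 .
\]
Thus $\delta_0$ is a strict local minimizer. All networks on its support are multiples of $e_0$ and have squared error at least $t^2$.

\paragraph{Part 3}
For orthonormal neurons $e_i$ with masses $\pi_i$, formulas \eqref{eq:poly} and \eqref{eq:bv} give
\[
  \ell(\pi)=\sum_i\ip{f,e_i}^2\psi(\pi_i),\qquad
  \psi(x):=(1-xp(x))^2+\tfrac1mx(1-x)p(x)^2 ,
\]
for $f$ in their span. Note that $\psi(0)=1$.

Suppose that the maximum of $\psi$ on $[0,1]$ exceeds one and is attained at $x_0$. Take $f=e_1$. If $x_0<1$, the masses $(x_0,1-x_0)$ on two neurons are stationary. If $x_0=1$, use the single neuron $e_1$. In both cases $\ell=\psi(x_0)>1$.

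Otherwise, $y(x):=1-xp(x)$ has degree at most $M$ and satisfies $y(0)=1$ and $|y|\le1$ on $[0,1]$. Markov's inequality gives $y(1/K)\ge1/2$ for $K=4M^2$. Take $K$ neurons, $f=\frac1K\sum_ie_i$ and uniform $\pi$. By symmetry, $\partial_w\ell$ is independent of $w$. It has mean zero, so $\pi$ is stationary. Its loss is $\psi(1/K)/K\ge1/(16M^2)$. \qed

\end{document}
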